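\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Margins and Interpolation:\\ the Exact Distribution-Free Bound for Linear Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal margin bound for linear classifiers is known only up to constant
factors. We find it exactly for classifiers that interpolate their labels. If
$m$ examples of norm at most $R$ all have margin $\gamma$, the error $L$ satisfies
\[ \frac{L(1-L)}{\log(1/L)}\le \frac{R^2}{m\gamma^2}+o(1), \]
uniformly over classifiers and data distributions, and every point of this
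curve is attained. The same method gives the best distribution-free constant
for each $L^q$ regression risk with $q<2$. This constant is one, as for Gaussian
data, precisely when $q\le 4/3$. When margins may exceed $\gamma$, we show that
the same curve is correct up to an additive $O(R^2/m\gamma^2)$, and that it gives
the exact sample size at which a non-vacuous bound first exists.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A margin bound turns one observable number, $\alpha=m\gamma^2/R^2$, into a
guarantee on the error of a linear classifier. The guarantee holds in any
dimension, for any data distribution, and whichever algorithm produced the
classifier. Such bounds go back at least to \citet{bst}, and PAC-Bayes has given
especially short proofs of them \citep{lst,mca}. \citet{bg} organised these proofs
into a general derandomisation recipe, with the aim of letting a deterministic
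predictor certify itself. In the separable case their Theorem~3 reads
\begin{equation}\label{eq:bg}
L\le \frac{8\log m}{\alpha}+\frac{\log(1/\delta)}{m}.
\end{equation}
For large $\alpha$, the optimal order of the first term is now known to be
$(\log\alpha)/\alpha$ \citep{gkl,ls}.

A certificate is a number, however, and an order of growth does not say whether
it is below one. It says least when $\alpha$ is bounded. This is the regime of
high-dimensional predictors that fit noisy labels, whose squared norm grows in
proportion to $m$. What does a given value of $\alpha$ actually guarantee?

For predictors that interpolate their labels, the answer is the inverse of
\[ \rho(L):=\frac{L(1-L)}{\log(1/L)}=\int_0^1 L^{1+t}\,dt , \]
an increasing, $2$-Lipschitz bijection of $[0,1]$. Write
$\Phi(\alpha):=\rho^{-1}(\min\{1,1/\alpha\})$. We prove that the worst possible
error tends to $\Phi(\alpha)$ for every $\alpha>0$. For example,
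$\Phi(2)\approx0.626$, $\Phi(10)\approx0.201$ and $\Phi(100)\approx0.035$.
The defining equation also gives
\begin{equation}\label{eq:asy}
\alpha\,\Phi(\alpha)=\log\alpha-\log\log\alpha+o(1),\qquad \alpha\to\infty .
\end{equation}

Interpolators include ridgeless kernel regression and, in sufficiently high
dimension, the support vector machine itself \citep{hmx}. Sharp uniform bounds for
them were sought by \citet{zss}, and have been found for Gaussian data
\citep{kzss} and random feature models \citep{ybm}. To our knowledge, ours is the
first exact answer that assumes only boundedness of the data.

\textbf{Contributions and structure.} Section~\ref{sec:tools} develops the
method, which changes measure on the test point and leaves the predictor
untouched. The results are as follows.
\begin{description}
\item[Section~\ref{sec:exp}] A bound on the $L^q$ risk of any linear learning
rule, with the optimal constant for every $q<2$.
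\item[Section~\ref{sec:exact}] A finite-sample, high-probability bound and a
matching construction. Together they give our main result,
Theorem~\ref{thm:main}.
\item[Section~\ref{sec:beyond}] For all hard-margin classifiers, an explicit
bound and a proof that the worst error is $\Phi(\alpha)+O(1/\alpha)$. We do not
obtain the exact curve for this larger class.
\end{description}
We conclude in Section~\ref{sec:conc}. Earlier work on each application is
discussed next to the corresponding result.

\textbf{Notation.} Examples $(x,y)$ are drawn from a distribution $\D$. Here $x$
lies in a separable, infinite-dimensional Hilbert space, $\|x\|\le R$ and
$|y|\le1$. The sample is $S\sim\D^m$, and $S_k$ denotes its first $k$ elements.
In classification $y\in\{\pm1\}$ and $L(w):=\D\{y\ip wx\le0\}$. We normalise the
smallest training margin $y_i\ip w{x_i}$ to one, so that $\gamma=1/\|w\|$. We say
that $w$ \emph{interpolates} if $\ip w{x_i}=y_i$ for all $i$. Our bounds use
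\[ \hat E(w):=\frac1m\sum_{i=1}^m(\ip w{x_i}-y_i)^2,\qquad
   B(w):=\sqrt{\hat E(w)}+\frac{R\|w\|+1}{\sqrt m}. \]
We write $I(\cdot\,;\cdot)$ for mutual information and $t_+=\max\{t,0\}$.
By \emph{change of measure} we mean the Donsker--Varadhan inequality
$\E_P\log f\le\KL(P,P_0)+\log\E_{P_0}f$.

\section{CHANGING MEASURE ON THE TEST POINT}\label{sec:tools}

\textbf{Technical overview.} We reveal the sample one example at a time. After
$k$ examples, each possible test point receives a weight $1/g_k$. The weights are
built so that the weighted squared test errors of any interpolator, summed over
$k$, are at most its squared norm. At the same time, $g_k$ has mean at most about
one at each fixed point.

A predictor can therefore err cheaply only where $g_k$ is unusually large, and
finding such points takes information about the sample. A point drawn from an
error set of mass $L$ carries at most $\log(1/L)$ nats about $S$. By symmetry, it
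carries at most a fraction $t=k/m$ of this about $S_k$. Step $k$ then costs at
least about $L\cdot L^{t}$, and averaging over $t$ gives $\rho(L)$.

\textbf{Related work.} Tracking a matrix inverse under rank-one updates is the
barrier method of \citet{bss}, applied to random vectors by \citet{sv} and
\citet{cmp}. Our update solves a regularised form of the fixed-point equation of
\citet{tyler}. The symmetry step is the inequality of \citet{han}. What we add is
a choice of weights for which these two arguments, in combination, lose nothing.

\subsection{Two reductions}\label{sec:red}

\textbf{Finite support.} It is enough to prove our upper bounds for finitely
supported $\D$. To see this, fix a measurable rule $S\mapsto w(S)$. For a claim
about all $w$, let the rule select a violating $w$ whenever there is one; the
Jankov--von Neumann selection theorem allows this.

Let $\D_n$ be the empirical measure of $n$ draws from $\D$, and sample $S$ from
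$\D_n^m$. With probability tending to one as $n\to\infty$, no draw is used twice.
In that case $S\sim\D^m$, and the other $n-m$ draws are independent of $S$. Hence
the difference between the risks of $w(S)$ under $\D_n$ and under $\D$ tends to
zero in probability, and the bounds pass to the limit. For bounds in expectation,
first replace $w$ by $0$ when $\|w\|>K$, and afterwards let $K\to\infty$.

\textbf{Homogeneous form.} Fix positive $\theta_1,\theta_2,\theta_3$ with sum
one, and set
\[ v=\Big(\frac{\sqrt{\theta_1}\,x}{R},\sqrt{\theta_2}\,y\Big),\qquad
   a=\Big(\frac{Rw}{\sqrt{\theta_1}},-\frac1{\sqrt{\theta_2}}\Big),\qquad \tau=\theta_3 . \]
Then $\ip av=\ip wx-y$ and $\|v\|^2+\tau\le1$. Let $\mu$ be the law of $v$, and
define the cost
\begin{equation}\label{eq:cost}
C(a):=\frac1m\Big(\|a\|^2+\frac1\tau\sum_{i=1}^m\ip a{v_i}^2\Big)
=\frac{R^2\|w\|^2}{m\theta_1}+\frac1{m\theta_2}+\frac{\hat E(w)}{\theta_3}.
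\end{equation}
Its infimum over $\theta$ is $B(w)^2$. Projecting $a$ onto the span of the
support of $\mu$ can only lower the cost, so we may work in finite dimension.

\subsection{Weights from a matrix supermartingale}

The next lemma allows dependent examples, which we will need for
high-probability bounds.

\begin{lemma}\label{lem:weights}
Let $v_1,\dots,v_m$ be any random sequence in the support of $\mu$, and let
$\nu_k$ be the law of $v_{k+1}$ given $S_k=(v_1,\dots,v_k)$. There are positive
functions $g_0,\dots,g_{m-1}$, with $g_k$ determined by $S_k$, such that:
\begin{enumerate}
\item[(i)] on every outcome and for every $a$,
\[ \frac1m\sum_{k=0}^{m-1}\E_{v\sim\nu_k}\frac{\ip av^2}{g_k(v)}\le C(a); \]
\item[(ii)] for each fixed $v$ in the support, $\E g_k(v)\le1+\eta_k(v)$, where
$\eta_k(v)\ge0$ and $\sum_k\eta_k(v)\le\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build positive definite matrices $G_k$, starting from the identity $G_0$.
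Given $G_k$, let $H_k$ minimise
\[ H\mapsto\operatorname{tr}(G_k^{-1}H)-\log\det H-\E_{v\sim\nu_k}\log(v^\top Hv+\tau) \]
over positive definite $H$. A minimiser exists, because this function tends to
$+\infty$ at the boundary of the cone and at infinity. Put
$g_k(v)=v^\top H_kv+\tau$. The gradient vanishes at $H_k$, so
\begin{equation}\label{eq:fixed}
G_k^{-1}-H_k^{-1}=\E_{v\sim\nu_k}\frac{vv^\top}{g_k(v)} .
\end{equation}
Define $G_{k+1}^{-1}=H_k^{-1}+v_{k+1}v_{k+1}^\top/\tau$. Summing these two
relations over $k$ gives
\[ 0\le a^\top G_m^{-1}a=mC(a)-\sum_k\E_{v\sim\nu_k}\frac{\ip av^2}{g_k(v)}, \]
which is (i).

By the Sherman--Morrison formula,
$G_{k+1}=H_k-H_kv_{k+1}v_{k+1}^\top H_k/g_k(v_{k+1})$. Using \eqref{eq:fixed},
\[ \E[G_{k+1}\mid S_k]=2H_k-H_kG_k^{-1}H_k=G_k-D_k,\qquad
   D_k:=(H_k-G_k)G_k^{-1}(H_k-G_k)\succeq0 . \]
Thus $\E G_k\preceq G_0$ and $\sum_k\E D_k\preceq G_0$. Set
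$\eta_k(v)=(\E\,v^\top D_kv)^{1/2}$. Then $\sum_k\eta_k(v)^2\le1$, and so
$\sum_k\eta_k(v)\le\sqrt m$. By Cauchy--Schwarz,
\[ v^\top(H_k-G_k)v\le(v^\top G_kv)^{1/2}(v^\top D_kv)^{1/2}. \]
Taking expectations gives
$\E g_k(v)\le\tau+\|v\|^2+\|v\|\eta_k(v)\le1+\eta_k(v)$.
\end{proof}

\subsection{Information in part of the sample}

\begin{lemma}[\citealp{han}]\label{lem:han}
If $P$ is an exchangeable law of $(v_1,\dots,v_m)$ and $P_k$ is the law of the
first $k$ terms, then $\KL(P_k,\mu^k)\le\frac km\KL(P,\mu^m)$.
\end{lemma}

\begin{proof}
By the chain rule, $\KL(P_k,\mu^k)=\sum_{j<k}\E\KL(\law(v_{j+1}\mid S_j),\mu)$.
Exchangeability lets us replace $v_{j+1}$ by $v_m$ in each term. The terms are
then non-decreasing in $j$, by convexity of the divergence.
\end{proof}

\section{SHARP RISK BOUNDS}\label{sec:exp}

For $0<q<2$ define
\[ C_q:=\sup_{0<L\le1}\frac{L^{2/q}}{\rho(L)} . \]
Jensen's inequality gives $\rho(L)\ge L^{3/2}$, while
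$\rho(e^{-\lambda})=e^{-3\lambda/2+O(\lambda^2)}$ for small $\lambda$. Hence
$C_q=1$ if and only if $q\le4/3$. As $q\to2$, we have $C_q\sim2/(e(2-q))$.

\begin{theorem}\label{thm:lq}
Let $w=w(S)$ be any learning rule, and put
$\bar B:=(\E\hat E(w))^{1/2}+\big(R(\E\|w\|^2)^{1/2}+1\big)/\sqrt m$.
For a fresh example $(x,y)$ and every $0<q<2$,
\[ \big(\E|\ip wx-y|^q\big)^{1/q}\le\sqrt{C_q}\,
   \exp\Big(\frac1{(2-q)\sqrt m}\Big)\,\bar B . \]
In classification, if $\bar L:=\E L(w)>0$, then
$\rho(\bar L)\le(e/\bar L)^{1/\sqrt m}\bar B^2$.
\end{theorem}

\begin{proof}
Let $p(S,v)$ be the average of $|\ip{a(\sigma S)}v|^q$ over all permutations
$\sigma$ of the sample. Its mean under $\mu^m\otimes\mu$ is
$M:=\E|\ip wx-y|^q$, which we may assume is positive. Let $\tilde\E$ be
expectation under the law of $(S,v)$ with density $\xi=p/M$, and let
$\ell=\tilde\E\log\xi\ge0$.

Take the weights $g_k$ of Lemma~\ref{lem:weights} for the i.i.d.\ sequence. Under
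the tilted law, $S$ is exchangeable given $v$. By the chain rule, its conditional
divergence from $\mu^m$ is at most $\ell$ on average. Change of measure given $v$,
followed by Lemma~\ref{lem:han} and Lemma~\ref{lem:weights}(ii), yields
\begin{equation}\label{eq:logg}
\tilde\E\log g_k(v)\le\frac km\ell+\tilde\E\eta_k(v).
\end{equation}

Next apply Lemma~\ref{lem:weights}(i) to each $a(\sigma S)$ and average. The mean
of $\ip{a(\sigma S)}v^2$ over $\sigma$ is at least $p^{2/q}$. With $t_q:=2/q-1$,
we obtain
\[ \E C(a)\ge M^{2/q}\int_0^1\tilde\E\frac{\xi^{t_q}}{g_{\lfloor mt\rfloor}(v)}\,dt . \]
For $\lambda\ge0$, let $\omega(t)=\Lambda e^{-\lambda t}$ be a probability density
on $[0,1]$, and let $\bar t$ be its mean. Here
$\Lambda=\lambda/(1-e^{-\lambda})\le1+\lambda$, with $\Lambda=1$ at $\lambda=0$.
Write the integral as an expectation over $t\sim\omega$ and apply Jensen's
inequality to the logarithm. Each value of $\lfloor mt\rfloor$ has probability at
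most $\Lambda/m$, so \eqref{eq:logg} gives
\[ \log\E C(a)\ge\frac2q\log M+(t_q-\bar t)\ell-\log\Lambda+\lambda\bar t-\frac\Lambda{\sqrt m}. \]
The infimum of $\E C(a)$ over $\theta$ is $\bar B^2$. Therefore, whenever
$\bar t\le t_q$,
\begin{equation}\label{eq:master}
M^{2/q}\le\Lambda e^{-\lambda\bar t}\,e^{\Lambda/\sqrt m}\,\bar B^2 .
\end{equation}

If $q\le4/3$, take $\lambda=0$, for which $\bar t=1/2\le t_q$. Otherwise choose
$\lambda$ with $\bar t=t_q$. This is possible because $\bar t$ is continuous in
$\lambda$ and $\bar t\le1/\lambda$. It follows that
$\Lambda\le1+1/t_q=2/(2-q)$. With $L=e^{-\lambda}$, we have
$\Lambda e^{-\lambda t_q}=L^{2/q}/\rho(L)\le C_q$. This proves the first claim.

For the second, take $\lambda=\log(1/\bar L)$ and choose $q$ with $t_q=\bar t$.
A misclassified point has $|\ip wx-y|\ge1$, so $M\ge\bar L$. Then
\eqref{eq:master} gives
$\rho(\bar L)=\bar L/\Lambda\le e^{(1+\lambda)/\sqrt m}\bar B^2$.
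\end{proof}

Theorem~\ref{thm:lower} below shows that no $C_q$ can be reduced, and that no
finite constant works for $q=2$.

\textbf{Related work.} For well-specified Gaussian linear models, the root mean
squared test error is at most $\sqrt{\hat E(w)}+\|w\|(\E\|x\|^2/m)^{1/2}$, up to
lower-order terms \citep{kzss,zkss}. The constant one is essential to the use of
these bounds in proving consistency. The distribution-free optimistic rates of
\citet{sst} carry large constants and a factor of $\log^3m$.
Theorem~\ref{thm:lq} shows that the constant one survives for all bounded data if
the test error is measured in $L^{4/3}$. It survives for no larger exponent.

\section{THE EXACT CURVE}\label{sec:exact}

We now turn to guarantees that hold for all classifiers simultaneously.

\begin{theorem}\label{thm:hp}
In binary classification, let $m\ge4$, $\delta\in(0,1)$ and
$\Delta:=\log(m^3/\delta)$. With probability at least $1-\delta$ over
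$S\sim\D^m$, every $w$ satisfies
\[ \rho(L(w))\le B(w)^2+7L(w)^{2/3}(\Delta/m)^{1/3}. \]
\end{theorem}

\textbf{Proof outline.} We cannot apply bounded differences to the worst
interpolator, since one example may change its error completely. Instead we
condition on the failure event and repeat the argument above. The examples are
then dependent, which Lemma~\ref{lem:weights} permits. To recover the symmetry
step, we first reveal a few extra points of the error set. This device is adapted
from the pinning lemmas of \citet{mon} and \citet{rt}. The full proof is in
Appendix~\ref{app:hp}. We have not optimised the remainder term.

The matching example is the familiar one of unseen orthogonal atoms, with one
shared direction added. That direction makes a common offset almost free, which
produces the factor $1-L$ in $\rho$.

\begin{theorem}\label{thm:lower}
For each $L\in(0,1)$ there are distributions $\D_m$ and interpolating classifiers
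$w=w(S)$ such that, in probability and in mean as $m\to\infty$,
\[ L(w)\to L,\qquad R^2\|w\|^2/m\to\rho(L). \]
Moreover, $|\ip wx-y|$ is one on misclassified points and zero elsewhere.
\end{theorem}

\begin{proof}
Let $N=\lceil m/\log(1/L)\rceil$ and $\eta=m^{-1/2}$, and take orthonormal
$e_0,\dots,e_N$. Draw $j\in\{1,\dots,N\}$ and $y\in\{\pm1\}$ uniformly and
independently, and put $x=yR(\sqrt{1-\eta}\,e_j+\sqrt\eta\,e_0)$. Let $o_j$
indicate that $j$ occurs in the sample, and let $\bar o$ be the mean of the $o_j$.
Define
\[ Rw=\frac{\bar o}{\sqrt\eta}\,e_0+\sum_{j=1}^N\frac{o_j-\bar o}{\sqrt{1-\eta}}\,e_j . \]
Then $y\ip wx=o_j$. So $w$ interpolates, its residual has size $1-o_j$, and
$L(w)=1-\bar o$. This variable has mean $(1-1/N)^m\to L$. Changing one example
moves it by at most $1/N$, so its variance tends to zero. Finally,
\[ \frac{R^2\|w\|^2}m=\frac{\bar o^2}{\eta m}+\frac{N\bar o(1-\bar o)}{(1-\eta)m}\to\rho(L). \]
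Both sequences are bounded, so they also converge in mean.
\end{proof}

Define the worst error that is compatible with a given $\alpha$ by
\[ L^{=}_m(\alpha):=\sup_{\D}\ \E\sup\big\{L(w):\ R^2\|w\|^2\le m/\alpha,\
   y_i\ip w{x_i}=1\text{ for all }i\big\}, \]
with $\sup\emptyset=0$.

\begin{theorem}\label{thm:main}
For every $\alpha>0$, $\ \lim_{m\to\infty}L^=_m(\alpha)=\Phi(\alpha)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:hp} with $\delta=1/m$. Outside an event of probability
$1/m$, every admissible $w$ has $\rho(L(w))\le1/\alpha+o(1)$, uniformly in $\D$.
Conversely, if $0<L<\Phi(\alpha)$ then $\rho(L)<1/\alpha$. The classifier of
Theorem~\ref{thm:lower} is then admissible with probability tending to one.
\end{proof}

\textbf{Remark.} The curve is stable under approximate interpolation.
Theorem~\ref{thm:hp} already allows $\hat E(w)=o(1)$. We may also ignore any
$k=o(m)$ examples, by a union bound over the $\binom mk=e^{o(m)}$ subsamples.

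\textbf{Vector outputs.} Suppose $y\in\mathbb R^c$ with $\|y\|\le1$, and we predict
$Wx$. In the reduction, $a$ becomes the matrix
$(RW/\sqrt{\theta_1},-\mathrm{Id}/\sqrt{\theta_2})$, and we sum
Lemma~\ref{lem:weights}(i) over its rows. The proofs are otherwise unchanged.
Theorems~\ref{thm:lq} and~\ref{thm:hp} thus hold for the Euclidean residual, with
$L=\D\{\|Wx-y\|\ge1\}$ and with $R\|W\|_F+\sqrt c$ in place of $R\|w\|+1$. In
particular, the number of outputs does not multiply the norm term.

\section{BEYOND EQUAL MARGINS}\label{sec:beyond}

Call $w$ a \emph{separator} if $y_i\ip w{x_i}\ge1$ for all $i$. Define
$L_m^{\ge}(\alpha)$ like $L_m^=(\alpha)$, with separators in place of
interpolators. Theorem~\ref{thm:hp} charges for margins above one, so this case
needs a different argument. In the proofs we take $R=1$ and view $\D$ as the law
of $v=yx$.

For $s,\beta>0$, let
\[ c(s,\beta):=\sup_{t\in\mathbb R}\big[\beta e^{-st_+^2}+e^{-s(1-t)_+^2}\big]. \]
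The supremum is attained in $[0,1]$ and exceeds both $1$ and $\beta$. We will use
\begin{equation}\label{eq:cs}
c(s,1)\le1+2e^{-s}\qquad(s\ge5).
\end{equation}
To check this, take $t\le1/2$ by symmetry, and write the bracket as
$e^{-st^2}(1+e^{2st-s})$. The claim is immediate for $t\le t_1:=(\log2)/(2s)$. The
inequality $e^{2st-s}\le st^2$ holds at $t_1$ and at $1/2$, and hence between them
by concavity of $\log t$. On that interval the bracket is at most one.

Our first tool turns the mistake bound of \citet{nov} into a likelihood ratio. It
refines the idea of counting runs of an online algorithm \citep{zhang}.

\begin{lemma}\label{lem:perc}
Fix a vector $z_0$, a set $\mathcal C$, a level $b\in[0,1)$ and $s,\beta>0$. Put
$c=1+(c(s,\beta)-1)\D(\mathcal C)$. There is a function $\Pi(S)\ge0$ with
$\E\Pi(S)\le1$ such that every separator $w$ of $S$ satisfies
\[ \Pi(S)\ge\exp\Big(-\frac{s\|w-z_0\|^2}{(1-b)^2}\Big)\,(c-\beta p)^{-m},
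   \qquad p:=\D\{v\in\mathcal C:\ip wv\le b\}. \]
\end{lemma}

\begin{proof}
Let $s'=s/(1-b)^2$. We run a killed Markov chain from $z_0$. At state $z$, a point
$v\in\mathcal C$ offers two moves:
\begin{itemize}
\item move silently to $z-tv$, where $t=(\ip zv-b)_+$, with weight $\beta e^{-s't^2}$;
\item emit $v$ and move to $z+tv$, where $t=(1-\ip zv)_+$, with weight $e^{-s't^2}$.
\end{itemize}
A point $v\notin\mathcal C$ can only be emitted, with weight one and $t=0$. The
chain selects a point and a move with probability $\D(dv)$ times the weight,
divided by $c$. These probabilities total at most one, and with the remaining
probability the chain dies. Let $\Pi$ be the density of its first $m$ emissions
with respect to $\D^m$. Then $\E\Pi\le1$.

Consider the runs that emit $S$ and whose silent moves all use points with
$\ip wv\le b$. Each move of such a run reduces $\|z-w\|^2$ by at least $t^2$. The
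exponential weights along the run therefore multiply to at least
$e^{-s'\|w-z_0\|^2}$. Summing over the number of silent moves before each
emission gives
\[ \Pi(S)\ge e^{-s'\|w-z_0\|^2}\Big(\frac1c\sum_{n\ge0}(\beta p/c)^n\Big)^m . \]
Since $\beta p<c$, this is the claim.
\end{proof}

Taking $z_0=0$, $b=0$ and $\mathcal C$ the whole space, Markov's inequality gives
the following.

\begin{theorem}\label{thm:hard}
Fix $s,\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every
separator satisfies
\[ \beta L(w)\le c(s,\beta)-\exp\Big(-\frac{sR^2\|w\|^2+\log(1/\delta)}m\Big). \]
\end{theorem}

For a fixed $\alpha\ge75$, choose $\beta=1$ and $s=\log(2\alpha)$. By
\eqref{eq:cs}, all separators with $R^2\|w\|^2\le m/\alpha$ then have
\[ L(w)\le\frac{\log(2e\alpha)}\alpha+\frac{\log(1/\delta)}m . \]
This should be compared with \eqref{eq:bg}. Its leading constant is optimal, by
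\eqref{eq:asy} and Theorem~\ref{thm:main}.

At the other extreme, $c(s,\beta)=1+\beta-s\beta/(1+\beta)+O(s^2)$ as $s\to0$. If
$\alpha>1$, choose $\beta$ with $\beta/(1+\beta)>1/\alpha$, and then take $s$
small. Theorem~\ref{thm:hard} gives $\limsup_mL_m^\ge(\alpha)<1$. If $\alpha\le1$,
Theorem~\ref{thm:main} gives $L_m^\ge(\alpha)\to1$. An asymptotically non-vacuous
hard-margin bound thus exists exactly when $\alpha>1$.

We can also match the second term of \eqref{eq:asy}.

\begin{theorem}\label{thm:second}
There is an absolute constant $C$ such that the following holds for $m\ge2$ and
$1\le\alpha\le m/\log m$. With probability at least $1-1/m$, every separator with
$R^2\|w\|^2\le m/\alpha$ has $L(w)\le\Phi(\alpha)+C/\alpha$. Consequently,
\[ \Phi(\alpha)\le\liminf_{m\to\infty}L^\ge_m(\alpha)
   \le\limsup_{m\to\infty}L^\ge_m(\alpha)\le\Phi(\alpha)+\frac C\alpha . \]
\end{theorem}

\textbf{Proof outline.} \citet{bg} use a proxy that is sub-Gaussian around the
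predictor. We reverse the roles, and construct a proxy $Z$ around which the
predictor is sub-Gaussian. Such a $Z$ exists at every scale, by the optimality
conditions of rate--distortion theory \citep{blahut}. We start
Lemma~\ref{lem:perc} at $Z$ and integrate over scales. The proof is in
Appendix~\ref{app:second}.

\textbf{Related work.} Particular algorithms can do better than any uniform
bound. For the support vector machine, \citet{hk} remove the logarithm entirely.
Our results describe what can be concluded from the margin and the norm alone.

\section{CONCLUSION}\label{sec:conc}

We have determined the optimal distribution-free guarantee for interpolating
linear classifiers, at every ratio of sample size to squared norm. The argument
also gives the optimal constant for each $L^q$ risk with $q<2$, and shows that the
constant known from Gaussian data persists up to $q=4/3$. In all these problems,
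nearly orthogonal atoms are asymptotically the worst possible data.

For general separators, the same curve gives the threshold of non-vacuity and the
first two terms for large $\alpha$. We conjecture that
$L_m^\ge(\alpha)\to\Phi(\alpha)$ for all $\alpha$, but have not proved it. The
exact soft-margin curve is also open.

\appendix

\section{PROOF OF THEOREM \ref{thm:hp}}\label{app:hp}

We first treat one error level, in the homogeneous form of
Section~\ref{sec:red}.

\begin{lemma}\label{lem:hp}
Fix $L\in(0,1)$ and $\Delta\ge1$, and put $\epsilon=(\Delta/(mL))^{1/3}$. With
probability at least $1-e^{-\Delta}$, every $a$ with $\mu\{|\ip av|\ge1\}\ge L$ has
$C(a)\ge\rho(L)-6\epsilon L$.
\end{lemma}

\begin{proof}
Since $\rho(L)\le L$, we may assume $\epsilon\le1$. Suppose that the failure event
has probability greater than $e^{-\Delta}$, and draw $S$ conditionally on it. The
law of $S$ is exchangeable, and its divergence from $\mu^m$ is at most $\Delta$.
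Choose a violating $a$ that depends only on the unordered sample, and let
$A=\{v:|\ip av|\ge1\}$. We will show that $\E C(a)\ge\rho(L)-6\epsilon L$, which is
a contradiction.

\emph{Revealing points of $A$.} Put
\[ \ell=\log(1/L),\qquad n=\Delta/\epsilon=\epsilon^2mL,\qquad T=\lceil n/\ell\rceil . \]
Given $S$, draw $v_1',\dots,v_T'$ independently from $\mu(\cdot\mid A)$. Each has
density at most $1/L$ with respect to $\mu$. Define
\[ F_k(j):=\E\KL\big(\law(S_k\mid v'_1,\dots,v'_j),\mu^k\big)
   =F_k(0)+I(S_k;v'_1,\dots,v'_j). \]
The density bound gives $F_m(j)\le\Delta+j\ell$. The conditional laws of $S$ are
exchangeable, so Lemma~\ref{lem:han} gives $F_k(j)\le\frac kmF_m(j)$.

Draw $J$ independently and uniformly from $\{0,\dots,T-1\}$. Set
$Z=(J,v'_1,\dots,v'_J)$ and $v'=v'_{J+1}$, and write $c_k=k\ell/m$. By the chain
rule,
\begin{equation}\label{eq:pin}
I(v';S_k\mid Z)=\frac{F_k(T)-F_k(0)}T\le\frac km\Big(\ell+\frac\Delta T\Big)\le(1+\epsilon)c_k .
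\end{equation}

\emph{Controlling the dependence.} Apply Lemma~\ref{lem:weights} conditionally on
$Z$, so that $\nu_k=\law(v_{k+1}\mid S_k,Z)$. The chain rule also gives
\[ \sum_k\E\KL(\nu_k,\mu)=\E F_m(J)\le\Delta+(T-1)\ell\le2n . \]
Set $\zeta_k=(2\,\E\KL(\nu_k,\mu)/L)^{1/2}$. By Cauchy--Schwarz,
$\frac1m\sum_k\zeta_k\le2\epsilon$.

Let $\phi_k=\min\{1,d\nu_k/d\mu\}$. Since $r\log r-r+1\ge(1-r)_+^2/2$, we have
$\E_\mu(1-\phi_k)^2\le2\KL(\nu_k,\mu)$. Let $\E^\otimes$ refer to the law under
which $v'$ and $S_k$ are independent given $Z$, with the same conditional
marginals. Under both laws, $v'$ has density at most $1/L$ given $(S_k,Z)$.
Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:phi}
\E[1-\phi_k(v')]\le\zeta_k,\qquad \E^\otimes[1-\phi_k(v')]\le\zeta_k .
\end{equation}

\emph{The cost of each step.} From now on, evaluate $g_k$ and $\phi_k$ at $v'$. By
Lemma~\ref{lem:weights}(ii), $\E^\otimes g_k\le1+\bar\eta_k$, where
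$\bar\eta_k\ge0$ and $\sum_k\bar\eta_k\le\sqrt m$. For $\phi\in[0,1]$ we have
$g^\phi\le\phi g+1-\phi\le g+1-\phi$. Change of measure, with \eqref{eq:pin} and
\eqref{eq:phi}, now yields
\[ \E[\phi_k\log g_k]\le I(v';S_k\mid Z)+\log\E^\otimes g_k^{\phi_k}
   \le(1+\epsilon)c_k+\bar\eta_k+\zeta_k . \]
Combine this with the tangent bound $1/g\ge e^{-c_k}(1+c_k-\log g)$ and with
\eqref{eq:phi}:
\[ \E\frac{\phi_k}{g_k}\ge e^{-c_k}\big(1-(2+c_k)\zeta_k-\epsilon c_k-\bar\eta_k\big)
   \ge L^{k/m}-2\zeta_k-\epsilon-\bar\eta_k . \]
Finally, $\ip av^2\ge1$ on $A$, $\mu(A)\ge L$ and $\nu_k\ge\phi_k\mu$. So
Lemma~\ref{lem:weights}(i) gives
\[ \E C(a)\ge\frac Lm\sum_{k=0}^{m-1}\E\frac{\phi_k}{g_k}
   \ge L\Big(\int_0^1L^t\,dt-5\epsilon-m^{-1/2}\Big)\ge\rho(L)-6\epsilon L, \]
where the last step uses $\epsilon\ge m^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Apply Lemma~\ref{lem:hp} to every level in $\{1/m,\dots,(m-1)/m\}$, and to every
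$\theta$ whose entries are positive multiples of $1/m$ with sum one. There are
fewer than $m^3$ choices, so all the conclusions hold together with probability at
least $1-\delta$.

Given $w$, put $L=L(w)$ and $\epsilon=(\Delta/(mL))^{1/3}$. The claim is trivial
unless $L>0$ and $\epsilon<1/7$. In that case $L\ge\epsilon L\ge49/m$.

Let $\theta^*$ be proportional to
$(R\|w\|/\sqrt m,\,1/\sqrt m,\,\hat E(w)^{1/2})$, with sum one. The integers
$\lfloor(m-3)\theta_i^*\rfloor+1$ sum to at most $m$. Some grid point therefore has
$\theta_i\ge(1-3/m)\theta_i^*$ for all $i$, and for this point \eqref{eq:cost} gives
$(1-3/m)C(a)\le B(w)^2$.

Every misclassified point has $|\ip av|\ge1$. Choose a grid level in
$[L-1/m,L]$. Since $\rho$ is $2$-Lipschitz and at most one,
\[ B(w)^2\ge\rho(L)-6\epsilon L-5/m\ge\rho(L)-7\epsilon L. \qedhere \]
\end{proof}

\section{PROOF OF THEOREM \ref{thm:second}}\label{app:second}

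The lower bound follows from Theorem~\ref{thm:main}. For the upper bound, take
$R=1$ and $\D$ finitely supported. By enlarging $C$, we may assume that $\alpha$ is
large enough for
\[ s_0:=\log\alpha-\log\log\alpha\ge\max\{10,\tfrac12\log\alpha\}. \]
Suppose that, with probability at least $1/m$, some separator with
$\|w\|^2\le m/\alpha$ has error at least $L$. By \eqref{eq:asy}, it suffices to show
that $L\le(s_0+O(1))/\alpha$. Draw $S$ conditionally on this event and let $w=w(S)$
be such a separator. It takes finitely many values. All implied constants below are
absolute.

\emph{A proxy at each scale.} For $s>0$ define
\[ \Gamma(s):=\min_P\E[-\log f_P(w)],\qquad f_P(w):=\int e^{-s\|w-z\|^2}P(dz). \]
The minimum is over probability measures on the convex hull of the values of $w$,
and it is attained by compactness. The function $\Gamma$ is concave, being a
minimum of concave functions. Taking a point mass at $\E w$ shows that
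$0\le\Gamma(s)\le sm/\alpha$.

Fix $s\ge s_0$ and a minimiser $P$. Mixing $P$ with a small point mass at $z$ shows
that
\begin{equation}\label{eq:kkt}
\E\big[e^{-s\|w-z\|^2}/f_P(w)\big]\le1
\end{equation}
for $z$ in the hull. By projection onto the hull, this holds for every $z$. The
left side has $P$-average one, so equality holds for $P$-almost every $z$.

Given $S$, draw $Z$ from $e^{-s\|w-z\|^2}P(dz)/f_P(w)$. Then $Z$ has law $P$, and
\[ \Gamma(s)=I(Z;w)+sD,\qquad D:=\E\|w-Z\|^2 . \]
With $P$ held fixed, the objective has derivative $D$ in $s$. Hence $\Gamma'(s)=D$
wherever $\Gamma$ is differentiable. Evaluating \eqref{eq:kkt} at $Z+u$ gives
\[ \E\big[e^{2s\ip u{w-Z}}\mid Z\big]\le e^{s\|u\|^2}\qquad\text{for all }u. \]
Thus, given $Z$ and for $\|v\|\le1$, the variable $\ip{w-Z}v$ is centred and
sub-Gaussian with variance proxy $1/(2s)$.

\emph{Applying Lemma~\ref{lem:perc}.} For $\beta=1$ and any scale $r\ge5$, the lemma
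and \eqref{eq:cs} imply
\begin{equation}\label{eq:logpi}
m\big(p-2e^{-r}\D(\mathcal C)\big)\le\log\Pi(S)+\frac{r\|w-z_0\|^2}{(1-b)^2}.
\end{equation}
By change of measure, $\E\log\Pi(S)\le\log m\le m/\alpha$ when $z_0$ and
$\mathcal C$ are fixed. When they depend on $Z$, this bound increases by at most
$I(Z;w)$.

Let $\mathcal C_Z=\{v:\ip Zv\le1-1/s\}$. For $v\in\mathcal C_Z$, Cantelli's
inequality shows that $\ip wv\le1-1/(2s)$ with conditional probability at least
$1/(2s+1)$. Use \eqref{eq:logpi} with $r=s$, $z_0=0$, $b=1-1/(2s)$ and $\mathcal C$
the whole space. This gives
\[ \E\,\D(\mathcal C_Z)\le(2s+1)\Big(\frac{4s^3+1}\alpha+2e^{-s}\Big)=O(s^4/\alpha), \]
because $e^{-s}\le(\log\alpha)/\alpha\le2s/\alpha$.

For $v\notin\mathcal C_Z$, the conditional probability that $\ip wv\le0$ is at most
$e^{-s(1-1/s)^2}\le e^{2-s}$. Now use \eqref{eq:logpi} with $r=s/2$, $z_0=Z$, $b=0$
and $\mathcal C=\mathcal C_Z$. Here $\E p\ge L-e^{2-s}$. Since $s^4e^{-s/2}$ is
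bounded, there is an absolute constant $C_1$ such that
\[ m\big(L-e^{2-s}-C_1/\alpha\big)\le I(Z;w)+\frac s2D=\Gamma(s)-\frac s2\Gamma'(s) \]
for almost every $s\ge s_0$.

\emph{Integrating over scales.} The right side equals
$-\frac{s^3}2\frac d{ds}\big(\Gamma(s)/s^2\big)$. Multiply by $2/s^3$ and integrate
from $s_0$ to infinity to obtain
\[ L-\frac{C_1}\alpha-\frac{2e^{2-s_0}}{s_0}\le\frac{\Gamma(s_0)}m\le\frac{s_0}\alpha . \]
As $e^{-s_0}/s_0\le2/\alpha$, we conclude that $L\le(s_0+C_1+4e^2)/\alpha$. \qed

\end{document}
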